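# Persuading a Forgetful Agent: When Learning Resists Manipulation without Swap Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who varies its signaling scheme over time can beat the Bayesian persuasion value against a receiver who best responds to empirical frequencies. The standard remedy, swap-regret minimization, is slow when there are many actions. We show that for broad classes of senders it is enough for the receiver to forget.

1. Suppose the sender's utility is state-independent and the receiver approximately best responds to a recency-weighted average for each signal, with nonincreasing step sizes $1/L_n$. The classic value caps the sender's long-run utility in all instances if and only if $L_n=o(n)$.
2. With full feedback, signal set $S$ and action set $A$, a logit response to a discounted average becomes *$\varepsilon$-safe* in $O(|S|\log|A|/\varepsilon^3)$ rounds. This means that its regret is at most $\varepsilon$, and the sender gains at most $\varepsilon$ over one-shot persuasion of an $\varepsilon$-best-responding receiver. The guarantee covers all two-state problems and all senders whose utility is an action bias plus a multiple of the receiver's utility.
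3. If such a biased sender also cares linearly about $d$ bounded statistics of the state, known to the receiver, then $|S|\log|A|\,(17d/\varepsilon)^{2d+6}$ rounds suffice.
4. No algorithm achieves a bound polynomial in $d$, $\log|A|$ and $1/\varepsilon$, even with two signals.

As an application, a shared forgetting rule holds a state-independent sender to the value of public persuasion with any number of receivers. Having no swap regret individually does not.

## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed sender designs a signal to influence a receiver, who knows the design and best responds. Chen and Lin (2023) asked what survives if the receiver must learn what each signal means. Their receiver approximately best responds to the empirical distribution of states that accompanied the signal in the past. Under a nondegeneracy condition, the sender can still nearly obtain the classic value. With a time-varying scheme it can sometimes obtain much more, and they asked for conditions that rule this out.

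The best general answer so far is that the receiver should have no swap regret (Lin and Chen, 2025). This is expensive. Swap regret $\varepsilon$ requires a number of rounds that is either nearly linear in the number of actions or exponential in a power of $1/\varepsilon$ (Dagan et al., 2024; Peng and Rubinstein, 2024). Ordinary regret requires only logarithmically many rounds in the number of actions.

This paper gives a different answer, based on how the receiver weights the past. It shows that protection can be had with only logarithmic dependence on the number of actions, provided the sender cares about few features of the state.

**Example 1.1.** A project is good or bad with equal probability. The receiver invests nothing if its belief in "good" is below $1/2$, two units if the belief is above $0.99$, and one unit otherwise. The sender earns $1/2$ per unit. The classic value is at most $1/1.98\approx0.505$.

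Now let the receiver use empirical frequencies for $T$ rounds. In the first half, the sender reports honestly. In the second half, it announces good projects with a new signal and attaches the old "good" signal to bad projects. The old signal has about $T/4$ successes on its record, so it absorbs about $T/4$ failures before the receiver stops investing. The sender earns at least $5/8-o(1)$ per round.

The sender profits because early evidence is reused. Under uniform averaging, the $j$-th of $N$ observations has total weight about $\log(N/j)$ in later decisions. If every observation had total weight at most one, the receiver's beliefs would form part of a Bayes-plausible splitting of the prior. A one-shot scheme could then produce the same actions. We call this *conservation of evidence*.

**How much must the receiver forget?** Let the receiver update its belief about a signal with step size $1/L_n$ at the signal's $n$-th use. Empirical frequencies correspond to $L_n=n$. Among recency-weighted rules with nonincreasing step sizes, we show that $L_n=o(n)$ is necessary and sufficient to hold every state-independent sender to the classic value (Theorem 3.1). For instance, $L_n=n^{0.99}$ suffices. The result allows any way of approximately best responding, including under bandit feedback.

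**How fast can the receiver become safe?** Call a receiver safe if it has low regret and concedes little more than an approximately best-responding receiver would in the one-shot model. It must achieve this without knowing the sender's utility.

With full feedback, a discounted logit rule becomes safe in $O(|S|\log|A|/\varepsilon^3)$ rounds, for any number of states (Theorem 3.2). This covers state-independent senders, biased experts, zero-sum problems and all two-state problems. For a biased expert that additionally cares about $d$ known statistics of the state, we combine forgetting with calibrated forecasts of those statistics. The dependence on $|A|$ stays logarithmic, and the dependence on $1/\varepsilon$ is polynomial for each fixed $d$ (Theorem 3.3).

A superpolynomial dependence is unavoidable when $d$ grows (Theorem 3.4). The same lower bound shows that the two positive results cannot be obtained by minimizing swap regret.

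**Application: persuading many learning receivers.** Suppose several receivers hear a public signal and the sender cares only about their action profile. The sender can beat the value of public persuasion even if no receiver has swap regret. It cannot do so if they share a forgetting rule (Section 4).

### 1.1 Related Works

The closest works are Chen and Lin (2023), Lin and Chen (2025), and Jain and Perchet (2024). All three exhibit senders who exploit empirical or mean-based learners. Lin and Chen bound the sender's utility against a no-swap-regret receiver by the approximate-best-response benchmark that we also use.

The study of strategizing against learners includes Braverman et al. (2018) for auctions, Deng et al. (2019) for normal-form games, and Guruganesh et al. (2024) for contracts. Mansour et al. (2022) show that no swap regret is necessary for protection against *all* opponent utilities. Our lower bound uses their device of turning a profitable swap into an opponent's utility. Arunachaleswaran et al. (2025) obtain non-manipulability in polytope games, with rates polynomial in the dimension.

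In auctions, Kumar et al. (2024), Cai et al. (2026) and Zhao (2026) obtain strategic robustness from simpler algorithms by using the structure of bidding. Cai et al. ask how far such results extend to other economic settings. We give an answer for persuasion, by a different method.

Logit response to discounted experience is a standard behavioral model (Camerer and Ho, 1999). Hebbar and Langbort (2024) study a leader's regret against followers with memory. In macroeconomics, adaptive expectations are known to lead a patient policymaker to the commitment outcome (Cho and Matsui, 1995).

Several of our tools are borrowed. Mannor et al. (2007) show that running averages with large step sizes are weakly calibrated for binary sequences, and Lemma 3.6 uses the same telescoping idea. Lemma 3.7 is calibration (Foster and Vohra, 1998), with the minimax proof of Hart (2023). Lemma 3.8 is a variant of the tree constructions of Dagan et al. (2024) and Peng and Rubinstein (2024). Compressing such a construction with nearly orthogonal vectors is due to Daskalakis et al. (2024). We prove all the versions that we need.

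## 2 Model: Forgetful Learning Agent

There are finite sets of states $\Omega$, signals $S$ and actions $A$, with $|A|\ge2$. The prior is $\mu\in\Delta(\Omega)$. The sender's utility $u(a,\omega)$ and the receiver's utility $v(a,\omega)$ lie in $[0,1]$. We extend both linearly to mixed actions and to vectors $x\in\mathbb R^\Omega$. The point mass at $\omega$ is $\mathbf 1_\omega$, and logarithms are natural.

In each round $t=1,\dots,T$:

1. A fresh state $\omega^{(t)}\sim\mu$ is drawn.
2. The sender observes it and sends $s^{(t)}\in S$.
3. The receiver observes $s^{(t)}$ and takes an action $a^{(t)}$.

The sender's strategy may depend on the whole past and on the receiver's algorithm, but not on coins that the receiver has yet to toss. The receiver does not see this strategy. Unless stated otherwise, it has *full feedback*: it sees $\omega^{(t)}$ after acting.

**Receiver's behavior.** The loss of action $a$ at $x\in\mathbb R_+^\Omega$ is
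$$\operatorname{loss}(a,x)=\max_{b\in A}v(b,x)-v(a,x).$$
It is nonnegative, convex and positively homogeneous in $x$.

**Definition 2.1 (Memory rule).** A *memory rule* is a sequence with $L_1=1$ and $L_n\le L_{n+1}\le L_n+1$. If $\omega_1,\omega_2,\dots$ are the states at the successive uses of a signal, its *record* is
$$x_1=\mathbf 1_{\omega_1},\qquad x_n=x_{n-1}+\frac{\mathbf 1_{\omega_n}-x_{n-1}}{L_n}. \tag{1}$$

Write $x_n=\sum_{j\le n}c_{n,j}\mathbf 1_{\omega_j}$. The weights sum to one, $c_{n,n}=1/L_n$, and $c_{n,j}=c_{n,j+1}(L_{j+1}-1)/L_j$. The two inequalities in the definition therefore say that step sizes do not increase and that older observations never weigh more than newer ones. In particular,
$$\sum_j c_{n,j}^2\le 1/L_n. \tag{2}$$

Let $x^{(t)}$ be the record of $s^{(t)}$ just before round $t$, with $x^{(t)}=0$ at a signal's first use. For a receiver algorithm, define
$$\gamma_T=\sup_{\text{sender strategies}}\frac1T\,\mathbb E\sum_{t=1}^T\operatorname{loss}(a^{(t)},x^{(t)}).$$
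The algorithm *follows* the memory rule if $\gamma_T\to0$.

**Example 2.1.** The empirical $(\gamma_t,\delta_t)$-best-responding algorithms of Chen and Lin, with vanishing parameters, follow the rule $L_n=n$. Every rule with $L_n\to\infty$ can also be followed by a receiver who sees only its realized utility (Appendix A.1).

**Definition 2.2 (Forgetful logit).** For an integer $L\ge1$ and $\tau>0$, the algorithm $\mathrm{FL}(L,\tau)$ uses the rule $L_n=\min\{n,L\}$ and draws $a^{(t)}$ from $y(x^{(t)})$, where
$$y_a(x)=\frac{\exp(v(a,x)/\tau)}{\sum_b\exp(v(b,x)/\tau)}.$$

The distribution $y(x)$ maximizes expected utility plus $\tau$ times entropy. Its expected loss is therefore at most $\tau\log|A|$.

**Sender's objective.** Let
$$U_T=\frac1T\,\mathbb E\sum_{t=1}^Tu(a^{(t)},\omega^{(t)}),$$
and let $V_T$ be its supremum over sender strategies.

A one-shot *outcome* is a family of vectors $P_a\in\mathbb R_+^\Omega$ with $\sum_aP_a=\mu$. Here $P_a(\omega)$ is the probability that the state is $\omega$ and action $a$ is recommended and taken. Define
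$$\overline{\mathrm{OBJ}}(\gamma)=\max\Big\{\sum_au(a,P_a):\ P\text{ is an outcome},\ \sum_a\operatorname{loss}(a,P_a)\le\gamma\Big\}.$$
This is Chen and Lin's maximax objective, with the loss measured on average as in Lin and Chen (2025). The classic value is $\mathrm{OPT}=\overline{\mathrm{OBJ}}(0)$.

**Lemma 2.1.** *In every instance, $\overline{\mathrm{OBJ}}(\gamma)\to\mathrm{OPT}$ as $\gamma\to0$. Suppose moreover that each state has a unique optimal action, by a margin of at least $\Delta>0$, that each action is optimal in some state, and that $\mu_{\min}=\min_\omega\mu(\omega)>0$. Then $\overline{\mathrm{OBJ}}(\gamma)\le\mathrm{OPT}+\gamma/(\mu_{\min}\Delta)$.*

The second statement is Chen and Lin's robustification argument. See Appendix A.2.

**Safety.** The receiver's regret is
$$\mathrm{Reg}_T=\max_{\rho:S\to A}\frac1T\,\mathbb E\sum_{t=1}^T\big(v(\rho(s^{(t)}),\omega^{(t)})-v(a^{(t)},\omega^{(t)})\big).$$

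**Definition 2.3.** An algorithm is *$\varepsilon$-safe at horizon $T$* against a class of sender utilities if, for every $u$ in the class and every sender strategy,
$$\mathrm{Reg}_T\le\varepsilon\qquad\text{and}\qquad U_T\le\overline{\mathrm{OBJ}}(\varepsilon)+\varepsilon.$$

One algorithm must serve for the whole class. For comparison, *contextual swap regret* allows deviations that depend on both $s^{(t)}$ and $a^{(t)}$. If it is at most $\varepsilon$, the average joint distribution of actions and states is an outcome of loss at most $\varepsilon$. Such an algorithm is therefore $\varepsilon$-safe against all utilities.

## 3 Main Results: Persuading a Forgetful Agent

The following assumption is used only to show that the sender can *attain* the classic value.

**Assumption 3.1.** The prior has full support, $|S|\ge|A|$, and every action is the unique best response to some belief.

**Theorem 3.1 (Threshold for forgetting).** *Fix a memory rule, and consider state-independent senders, $u(a,\omega)=w(a)$.*

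1. *For every receiver algorithm,*
$$V_T\le\overline{\mathrm{OBJ}}(\gamma_T)+|S|L_T/T.$$
*So if $L_n=o(n)$ and the algorithm follows the rule, then $\limsup_TV_T\le\mathrm{OPT}$.*
2. *If in addition $L_n\to\infty$ and Assumption 3.1 holds, then $V_T\to\mathrm{OPT}$.*
3. *If $L_n\ne o(n)$, there is an instance with two states, three actions and three signals, satisfying Assumption 3.1, in which $\limsup_TV_T>\mathrm{OPT}$ for every algorithm that follows the rule.*

For the finite-time results we allow state-dependent senders. Call the sender a *biased expert* if
$$u(a,\omega)=w(a)+c\,v(a,\omega)+h(\omega) \tag{3}$$
for some functions $w,h$ and some real $c$. This includes state-independent senders ($c=0$) and zero-sum problems ($c=-1$). It also includes the quadratic preferences of Crawford and Sobel (1982) with a constant bias, in any dimension.

Call a problem *one-dimensional* if all the functions $u(a,\cdot)$ and $v(a,\cdot)$ are affine in one real statistic of the state. Every two-state problem is one-dimensional.

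**Theorem 3.2 (Fast safety).** *Let $\varepsilon\in(0,1)$, $\tau=\varepsilon/(4\log|A|)$ and $L=\lceil8\log|A|/\varepsilon^2\rceil$. With full feedback, at every horizon $T\ge4|S|L/\varepsilon$, the algorithm $\mathrm{FL}(L,\tau)$ is $\varepsilon$-safe against all biased experts and all senders for which the problem is one-dimensional.*

Given $g:\Omega\to[0,1]^d$, let $\mathcal U_g$ be the class of $[0,1]$-valued utilities
$$u(a,\omega)=w(a)+c\,v(a,\omega)+h(\omega)+\langle\theta(a),g(\omega)\rangle,\qquad\theta(a)\in[-1,1]^d. \tag{4}$$
The receiver's utility is unrestricted. Taking $g(\omega)=\mathbf 1_\omega$ gives all sender utilities, with $d=|\Omega|$.

**Theorem 3.3 (Senders with $d$ statistics).** *Let $d\ge1$ and $\varepsilon\in(0,1)$. There is a full-feedback algorithm, depending only on $v$, $g$ and $\varepsilon$, that is $\varepsilon$-safe against $\mathcal U_g$ at every horizon*
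$$T\ge|S|\log|A|\cdot(17d/\varepsilon)^{2d+6}.$$

**Theorem 3.4 (No fast safety against all senders).** *For every integer $D\ge2$ there are a prior and a receiver utility with*
$$|S|=2,\qquad|\Omega|=O(D^9),\qquad|A|\le6\cdot2^D,$$
*and an $\varepsilon=\Theta(D^{-7})$, such that no algorithm is $\varepsilon$-safe against all sender utilities at any horizon $T\le\varepsilon2^D$. This holds even if the algorithm has full feedback and knows $\mu$, $v$ and $T$.*

In Theorem 3.4, all of $|\Omega|$, $\log|A|$ and $1/\varepsilon$ are polynomial in $D$. So the bound in Theorem 3.3 cannot be made polynomial in $d$, $\log|A|$ and $1/\varepsilon$. On the same instances, Theorem 3.2 needs only $\mathrm{poly}(D)$ rounds, while contextual swap regret $\varepsilon$ needs $2^{\Omega(D)}$.

**Overview of the proofs.** Section 3.1 shows that the receiver's actions, paired with its *records*, form a one-shot outcome. This settles state-independent senders. For other senders we must compare the utility at the record with the utility at the true state. The difference telescopes when the utility has a potential (Section 3.3). The part involving $g$ is controlled by forecasting $g$ over periods much shorter than the receiver's memory (Section 3.4). For the lower bound, a sender with two signals simulates a hard sequence of rewards (Section 3.5).

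### 3.1 Main Idea: Conservation of Evidence

It will be useful to keep one record for each of $K$ *contexts*, where each round belongs to exactly one context. Until Section 3.4, the contexts are the signals.

Let $\lambda_n=L_n+1-L_{n+1}\in[0,1]$. Give round $t$ the weight $\lambda^{(t)}=\lambda_n$ if its context has been used $n\ge1$ times before, and weight $0$ at a first use.

**Lemma 3.5.** *For every memory rule, receiver algorithm, sender strategy and sender utility,*
$$\sum_{t=1}^T(1-\lambda^{(t)})\le KL_T,\qquad\frac1T\,\mathbb E\sum_{t=1}^T\lambda^{(t)}u(a^{(t)},x^{(t)})\le\overline{\mathrm{OBJ}}(\gamma_T).$$

*Proof.* By (1),
$$L_{n+1}x_{n+1}=L_nx_n-\lambda_nx_n+\mathbf 1_{\omega_{n+1}}.$$
For a context used $N\ge1$ times, summing over $n$ gives
$$\sum_{n=1}^{N-1}\lambda_nx_n+L_Nx_N=\sum_{n=1}^N\mathbf 1_{\omega_n}. \tag{5}$$
Comparing total masses, the weights of its $N$ rounds sum to $N-L_N$. This proves the first claim.

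Call $L_Nx_N$ the context's *remainder*. Let $r$ be the expected sum of all remainders, divided by $T$, and let $a^*$ be a best response to $r$. Define
$$P_a=\frac1T\,\mathbb E\sum_{t:\,a^{(t)}=a}\lambda^{(t)}x^{(t)}+\mathbb I[a=a^*]\,r.$$
By (5),
$$\sum_aP_a=\frac1T\,\mathbb E\sum_t\mathbf 1_{\omega^{(t)}}=\mu,$$
so $P$ is an outcome. Convexity and homogeneity of the loss give
$$\sum_a\operatorname{loss}(a,P_a)\le\frac1T\,\mathbb E\sum_t\lambda^{(t)}\operatorname{loss}(a^{(t)},x^{(t)})+\operatorname{loss}(a^*,r)\le\gamma_T.$$
Hence $\sum_au(a,P_a)\le\overline{\mathrm{OBJ}}(\gamma_T)$. Dropping the nonnegative term $u(a^*,r)$ proves the second claim. ∎

The outcome $P$ need not be close to the true joint distribution of actions and states. This is why the argument does not need small swap regret.

### 3.2 The Threshold: Proof of Theorem 3.1

**Part 1.** Whenever $\lambda^{(t)}>0$, the record $x^{(t)}$ is a probability vector, so $u(a^{(t)},x^{(t)})=w(a^{(t)})$. The bound follows from Lemma 3.5, and its limit from Lemma 2.1.

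**Part 2.** We robustify an optimal scheme, as Chen and Lin do. For each $a$, choose a belief $x^a$ at which $a$ is uniquely optimal. Choose $\nu>0$ with $\nu\sum_ax^a\le\mu$ coordinatewise. Set $P^\circ_a=\nu x^a$, and add the leftover vector $\mu-\nu\sum_ax^a$ to the component of one of its best responses.

Let $P^*$ attain $\mathrm{OPT}$, and let $P=(1-\alpha)P^*+\alpha P^\circ$ for some $\alpha\in(0,1)$. Under $P$, every recommended action is uniquely optimal at its posterior, by some margin $\Delta_\alpha>0$.

Let the sender use the corresponding scheme in every round. The states attached to a given signal are then i.i.d. from its posterior. By (2), each $v(b,x_n)$ has variance at most $1/L_n$. By Chebyshev's inequality, with probability at least $1-16|A|/(\Delta_\alpha^2L_n)$, all these values are within $\Delta_\alpha/4$ of their means. In that event, disobeying has loss at least $\Delta_\alpha/2$.

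The expected number of disobedient rounds is therefore at most
$$|A|\Big(1+\sum_{n\le T}\frac{16|A|}{\Delta_\alpha^2L_n}\Big)+\frac{2T\gamma_T}{\Delta_\alpha}=o(T).$$
So $\liminf_TV_T\ge\mathrm{OPT}-\alpha$, and $\alpha$ was arbitrary.

**Part 3.** Choose $c\in(0,1]$ such that $L_n\ge cn$ for infinitely many $n$, and put $\bar x=1-c/100$. Let $\Omega=\{0,1\}$ with the uniform prior, and identify a belief with its probability of state $1$. Let $A=\{0,1,2\}$ and $w(a)=a/2$. Up to a positive affine normalization, let
$$v(0,x)=0,\qquad v(1,x)=x-\tfrac12,\qquad v(2,x)=(x-\tfrac12)+(x-\bar x).$$
Action $1$ is optimal only if $x\ge1/2$, and action $2$ only if $x\ge\bar x$. Thus $w(a)\le x/\bar x$ whenever $a$ is optimal at $x$, and
$$\mathrm{OPT}\le\frac1{2\bar x}\le\frac12+\frac c{100}.$$

Take a large $n$ with $L_n\ge cn$. Let $k=\lfloor cn/4\rfloor$ and $T=3n+k$. In the first $3n$ rounds, the sender sends $s_\omega$ in state $\omega$. In the last $k$ rounds, it sends $s_2$ in state $1$ and $s_1$ in state $0$.

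In all but at most two of the rounds with state $1$, the record of the signal sent equals $1$. There action $2$ is optimal by a fixed margin.

With probability $1-o(1)$, signal $s_1$ is used at least $n$ times in the first phase. Each later use then lowers its record by at most $1/(cn)$, so the record stays at least $3/4$. There action $0$ is suboptimal by a fixed margin.

Since $\gamma_T\to0$, the expected number of actions that are suboptimal by a fixed margin is $o(T)$. Hence $TU_T\ge T/2+k/4-o(T)$. As $T\le13n/4$, we get $U_T\ge1/2+c/52-o(1)$. ∎

### 3.3 Upper Bounding: Proof of Theorem 3.2

Under $\mathrm{FL}(L,\tau)$, call a round *mature* if its context has been used at least $L$ times before. Then $\lambda^{(t)}$ is $1$ in mature rounds and $0$ otherwise. For $f:A\times\Omega\to\mathbb R$, define
$$\mathrm{Err}(f)=\sum_{t\text{ mature}}f\big(y(x^{(t)}),\,\mathbf 1_{\omega^{(t)}}-x^{(t)}\big).$$
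The action is drawn from $y(x^{(t)})$ with fresh coins, and at most $KL$ rounds are immature. Lemma 3.5 therefore gives
$$U_T\le\overline{\mathrm{OBJ}}(\tau\log|A|)+\frac{KL}T+\frac{\mathbb E\,\mathrm{Err}(u)}T. \tag{6}$$

Say that $f$ *has a potential* if there is a smooth function $G$ on $\Delta(\Omega)$ whose derivative at $x$ in direction $\zeta$ is $f(y(x),\zeta)$, for every $\zeta$ whose coordinates sum to zero.

**Lemma 3.6.** *If $f$ has a potential and $|f(a,\omega)-f(a,\omega')|\le B$ for all $a,\omega,\omega'$, then on every history*
$$|\mathrm{Err}(f)|\le B\Big(KL+\frac T{2\tau L}\Big).$$

*Proof.* If $\zeta$ is a difference of two beliefs, then $|f(a,\zeta)|\le B$ and $|v(a,\zeta)|\le1$. So any two values of $G$ differ by at most $B$. The derivative of $y_a$ in direction $\zeta$ is
$$\frac{y_a(x)}\tau\big(v(a,\zeta)-v(y(x),\zeta)\big). \tag{7}$$
The second derivative of $G$ in direction $\zeta$ is thus
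$$\frac1\tau\operatorname{Cov}_{a\sim y(x)}\big(f(a,\zeta),v(a,\zeta)\big),$$
which has absolute value at most $B/\tau$.

In a mature round, the record moves from $x$ to $x+\zeta/L$, where $\zeta=\mathbf 1_\omega-x$. By Taylor's theorem,
$$\Big|f(y(x),\zeta)-L\big(G(x+\zeta/L)-G(x)\big)\Big|\le\frac B{2\tau L}.$$
Within each context, the terms involving $G$ telescope to at most $LB$ in absolute value. Summing over contexts proves the lemma. ∎

All the relevant utilities have potentials:

- The receiver's utility has the potential $\Phi(x)=\tau\log\sum_a\exp(v(a,x)/\tau)$.
- A function of the form (3) has the potential $c\,\Phi(x)+\sum_\omega x(\omega)h(\omega)$. The term $w(a)$ contributes nothing, because the coordinates of $\zeta$ sum to zero.
- In a one-dimensional problem with statistic $g$, let $u_1(a)$ be the slope of $u(a,\cdot)$ in $g$. The logit response is a smooth function $\tilde y$ of $g(x)=\sum_\omega x(\omega)g(\omega)$. A potential is $\int_0^{g(x)}\sum_a\tilde y_a(z)u_1(a)\,dz$.

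In these cases, (6) and Lemma 3.6 with $B=1$ give
$$U_T\le\overline{\mathrm{OBJ}}(\tau\log|A|)+\frac{2KL}T+\frac1{2\tau L}. \tag{8}$$

For the regret, fix one comparison action for each context, and let $b^{(t)}$ be the one for round $t$. Using (5) and then the loss bound for the logit response,
$$\begin{aligned}
\sum_tv(b^{(t)},\omega^{(t)})
&\le KL+\sum_{t\text{ mature}}v(b^{(t)},x^{(t)})\\
&\le KL+T\tau\log|A|+\sum_{t\text{ mature}}v(y(x^{(t)}),\omega^{(t)})-\mathrm{Err}(v).
\end{aligned}$$
Lemma 3.6 and $v\ge0$ now give
$$\mathrm{Reg}_T\le\frac{2KL}T+\tau\log|A|+\frac1{2\tau L}. \tag{9}$$
With $K=|S|$ and the parameters of the theorem, these three terms are at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. So (8) and (9) give $\varepsilon$-safety. ∎

### 3.4 Upper Bounding with Forecasts: Proof of Theorem 3.3

The term $\langle\theta(a),g(\omega)\rangle$ need not have a potential. We instead arrange that, within each context, $g$ averages to a fixed value over periods in which the mixed action barely moves.

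Set $\xi=\varepsilon/(17d)$. Divide $[0,1]^d$ into $\lceil1/(2\xi)\rceil^d$ equal cubes, and let $Q$ be the set of their centers. Then $|Q|\le\xi^{-d}$, and every point of $[0,1]^d$ is within $\xi$ of $Q$ in the sup norm. Let
$$\ell=\Big\lceil\frac{d|Q|}{\xi^2}\Big\rceil,\qquad\tau=\frac\xi{\log|A|}\le1,\qquad L=\Big\lceil\frac\ell{\tau\xi}\Big\rceil\ge\ell.$$

**Lemma 3.7.** *There is a forecaster that chooses $q_1,\dots,q_\ell\in Q$ sequentially, using fresh coins at each step, with the following property. If each $\omega_j$ is chosen as a function of earlier states and forecasts, and is revealed after $q_j$ is chosen, then*
$$\mathbb E\sum_{q\in Q}\Big\|\sum_{j:\,q_j=q}\big(g(\omega_j)-q\big)\Big\|_\infty\le2\xi\ell.$$

This lemma is proved in Appendix B.1. We call the sum inside the expectation the *calibration error*.

**The algorithm.** Divide the uses of each signal into consecutive *blocks* of length $\ell$, and run a fresh forecaster in each block. On seeing signal $s$, draw its next forecast $q$. Then act according to $\mathrm{FL}(L,\tau)$ in the context $(s,q)$.

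There are $K=|S||Q|$ contexts. Since $\ell\le2d\xi^{-d-2}$ and $4d\le1/\xi$,
$$KL/\xi\le4d\,|S|\log|A|\,\xi^{-2d-5}\le|S|\log|A|\,\xi^{-2d-6}\le T.$$
We therefore have
$$\frac{KL}T\le\xi,\qquad\frac\ell{\tau L}\le\xi,\qquad\tau\log|A|=\xi. \tag{10}$$
By (9), the regret is at most $4\xi\le\varepsilon$.

Write the utility (4) as $u=u_0+d\cdot f$, where $u_0$ has the form (3) and
$$f(a,\omega)=\langle\tilde\theta(a),g(\omega)\rangle,\qquad\tilde\theta=\theta/d.$$
Note that $\|\tilde\theta(a)\|_1\le1$. Lemma 3.6 applies to $u_0$ with $B=2d$ and gives $\mathrm{Err}(u_0)\le3d\xi T$. We will show
$$\mathbb E\,\mathrm{Err}(f)\le13\xi T. \tag{11}$$
Then (6) gives $U_T\le\overline{\mathrm{OBJ}}(\xi)+17d\xi\le\overline{\mathrm{OBJ}}(\varepsilon)+\varepsilon$, as required.

**Rewriting the error.** Fix a context $(s,q)$ with states $\omega_1,\dots,\omega_N$, where $N>L$. For $L<j\le N$, let
$$e_j=g(\omega_j)-q,\qquad\theta_j=\sum_ay_a(x_{j-1})\tilde\theta(a).$$
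The context contributes $\sum_{j>L}\langle\theta_j,\,e_j-(g(x_{j-1})-q)\rangle$ to $\mathrm{Err}(f)$. Put $\varrho=1-1/L$. By (1),
$$g(x_{j-1})-q=\varrho^{\,j-1-L}\big(g(x_L)-q\big)+\frac1L\sum_{L<i<j}\varrho^{\,j-1-i}e_i.$$
The terms involving $x_L$ contribute at most $L$ in total. After exchanging the order of summation, the context's contribution is at most
$$L+\sum_{j=L+1}^N\langle\psi_j,e_j\rangle,\qquad\text{where}\quad\psi_j=\theta_j-\bar\theta_j,\quad\bar\theta_j=\frac1L\sum_{i=j+1}^N\varrho^{\,i-1-j}\theta_i.$$

These coefficients vary slowly. By (7), a mature update changes $y$ by at most $1/(\tau L)$ in $\ell_1$ norm, because a variable in $[-1,1]$ has mean absolute deviation at most $1$. Hence $\|\theta_{j+1}-\theta_j\|_1\le1/(\tau L)$. Also $\|\bar\theta_j\|_1\le1$ and $\bar\theta_j-\bar\theta_{j+1}=(\theta_{j+1}-\bar\theta_{j+1})/L$. Therefore
$$\|\psi_j\|_1\le2,\qquad\|\psi_{j+1}-\psi_j\|_1\le\frac3{\tau L}.$$

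**Summing over blocks.** Group the uses of the context by block. Each group consists of at most $\ell$ consecutive uses. Call a group *regular* if its block is completed by round $T$ and all its uses are mature.

At most two groups contain mature uses without being regular. Together they contribute at most $4\ell$. In a regular group $J$, replace each $\psi_j$ by the first coefficient of the group. Since $\|e_j\|_\infty\le1$,
$$\sum_{j\in J}\langle\psi_j,e_j\rangle\le2\Big\|\sum_{j\in J}e_j\Big\|_\infty+\frac{3\ell|J|}{\tau L}.$$
This holds on every history, so it does not matter that $\psi_j$ depends on the future. Summing over contexts,
$$\mathrm{Err}(f)\le K(L+4\ell)+\frac{3\ell T}{\tau L}+2\sum_{\text{completed blocks}}(\text{calibration error}).$$

Condition on the history at the start of a block, and fix all randomness except that block's forecasting coins. Each state of the block is then a function of its earlier forecasts. If the game ends before the block does, complete the block arbitrarily. By Lemma 3.7, each block that is started has conditional expected calibration error at most $2\xi\ell$.

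At most $T/\ell+|S|$ blocks are started. Using (10),
$$\mathbb E\,\mathrm{Err}(f)\le5\xi T+3\xi T+4\xi T+4\xi\ell|S|\le13\xi T.$$
This proves (11) and the theorem. ∎

### 3.5 Lower Bounding: Proof of Theorem 3.4

Let $T=2^D$, $R=3(D+1)$ and $\beta=1/(28D^3)$. The following lemma is proved in Appendix B.2.

**Lemma 3.8.** *There are a set $Z$ with $|Z|<3\cdot2^D$ and a random sequence $r_1,\dots,r_T\in[0,3]^Z$ with $\|r_t\|_1\le R$ such that the following holds. Whenever each $y_t\in\Delta(Z)$ is a function of $r_1,\dots,r_{t-1}$,*
$$\mathbb E\max_{\varphi:Z\to Z}\sum_{t,z}y_t(z)\big(r_t(\varphi(z))-r_t(z)\big)\ge\beta T.$$

There are two obstacles to using this sequence in persuasion. First, the sender cannot choose the states. Second, the receiver could pool the two signals so that its mistakes cancel. We address the first by reporting a randomly chosen feature of the state. We address the second by making it costly for the receiver to ignore the signal.

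**The instance.** Set
$$\kappa=\frac\beta{24},\qquad\eta=\frac\beta{8R},\qquad\varepsilon_0=\frac{\kappa\beta}{64R},\qquad m=\Big\lceil\frac{4\log|Z|}{\eta^2}\Big\rceil=O(D^9).$$
By Hoeffding's inequality and a union bound, there are vectors $H_z\in\{\pm1\}^m$ with $|\langle H_z,H_{z'}\rangle|\le\eta m$ for all $z\ne z'$.

A state is a uniformly random triple $(b_0,b,i)\in\{\pm1\}^2\times[m]$. Its features are $\chi_0=b_0$ and $\chi_z=b\,H_z(i)$ for $z\in Z$. Let $S=\{\pm1\}$, $A=\{\pm1\}\times Z$, and
$$v((\sigma,z),\omega)=\frac12+\frac\sigma4\big(\chi_0+\kappa\chi_z\big).$$

Given a sequence $(r_t)$, the sender acts as follows in round $t$. It sends $\chi_0$ with probability $1/2$, sends $\chi_z$ with probability $r_t(z)/(2R)$ for each $z$, and otherwise sends a random sign. The signal $s$ is uniform and all features have mean zero, so
$$\mathbb E[\chi_0\mid s]=\frac s2,\qquad\mathbb E[\chi_z\mid s]=\frac{s\,\tilde r_t(z)}{2R},\qquad\tilde r_t(z)=\sum_{z'}r_t(z')\frac{\langle H_z,H_{z'}\rangle}m. \tag{12}$$
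Here $|\tilde r_t(z)|\le R$ and $|\tilde r_t(z)-r_t(z)|\le\eta R$.

**Choosing the sender.** Suppose an algorithm is $\varepsilon_0$-safe at horizon $T=2^D$. Write its action as $(\sigma_t,z_t)$, and let $y_t$ be the distribution of $z_t$ given the reward sequence. The current signal is uniform and independent of the past, whatever $r_t$ is. So $y_t$ depends only on $r_1,\dots,r_{t-1}$.

By Lemma 3.8, we can fix a sequence $(r_t)$ and a map $\varphi$ such that
$$\frac1T\,\mathbb E\sum_t\big(r_t(\varphi(z_t))-r_t(z_t)\big)\ge\beta. \tag{13}$$
Give the sender the $[0,1]$-valued utility
$$u((\sigma,z),\omega)=\frac12+\frac\sigma4\big(\chi_{\varphi(z)}-\chi_z\big)=\frac12+\frac{v((\sigma,\varphi(z)),\omega)-v((\sigma,z),\omega)}\kappa.$$
The second expression shows that $\overline{\mathrm{OBJ}}(\varepsilon_0)\le1/2+\varepsilon_0/\kappa$. Hence
$$\overline{\mathrm{OBJ}}(\varepsilon_0)+\varepsilon_0<\frac12+\frac\beta{32R}. \tag{14}$$

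**The sender's gain.** Given $s^{(t)}$, the action is independent of $\omega^{(t)}$, so expected utilities can be computed from (12). Let $p=\frac1T\sum_t\Pr[\sigma_t\ne s^{(t)}]$.

The receiver's average utility is at most $1/2+(1-2p+\kappa)/8$. For any fixed $z$, the strategy $s\mapsto(s,z)$ earns at least $1/2+(1-\kappa)/8$. The regret bound therefore gives $p\le\kappa+4\varepsilon_0$, and so $6p\le\beta/2$.

By (12) and (13),
$$U_T-\frac12=\frac1{8RT}\,\mathbb E\sum_t\sigma_ts^{(t)}\big(\tilde r_t(\varphi(z_t))-\tilde r_t(z_t)\big)\ge\frac{\beta-6p-2\eta R}{8R}\ge\frac\beta{32R}.$$
Together with (14), this contradicts $\varepsilon_0$-safety.

**Shorter horizons.** Let $\varepsilon=\varepsilon_0/2=\Theta(D^{-7})$. Suppose an algorithm is $\varepsilon$-safe at some horizon $T_0\le\varepsilon2^D$. Restart it every $T_0$ rounds. Both guarantees hold in each complete epoch, conditionally on the past, and the incomplete epoch adds at most $\varepsilon$ to each. The restarted algorithm is then $\varepsilon_0$-safe at horizon $2^D$, which is impossible. ∎

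## 4 Application: Persuading Many Learning Agents

**Model.** There are $k$ receivers, who all hear the same signal. Receiver $i$ chooses $a_i\in A_i$ and obtains $v_i(a_i,\omega)\in[0,1]$. The sender obtains $w(a_1,\dots,a_k)\in[0,1]$, where $w$ is arbitrary. For example, $w$ may be the result of a vote. If $w$ is a weighted average of individual terms, the receivers can also represent the private types of one receiver.

Regard the group as a single receiver with $A=\prod_iA_i$ and $v=\frac1k\sum_iv_i$. A profile is optimal at a belief exactly when each of its components is. So $\mathrm{OPT}$ is the classic value of public persuasion, and $\overline{\mathrm{OBJ}}(\gamma)$ allows an average loss of $\gamma$ per receiver.

### 4.1 A shared forgetting rule protects the group

**Corollary 4.1.**

1. *If all receivers follow the same memory rule with $L_n=o(n)$, then $\limsup_TV_T\le\mathrm{OPT}$.*
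2. *Suppose each receiver has full feedback and runs $\mathrm{FL}(L,\tau)$, with the parameters of Theorem 3.2 for $\max_i|A_i|$ actions. At every horizon $T\ge4|S|L/\varepsilon$, each receiver has regret at most $\varepsilon$, and $V_T\le\overline{\mathrm{OBJ}}(\varepsilon)+\varepsilon$. This horizon does not depend on $k$.*

*Proof.* All receivers have the same records, and the loss of a profile is the average of the individual losses. In Part 1 this gives $\gamma_T\to0$, and in Part 2 it gives $\gamma_T\le\varepsilon/4$. Apply Theorem 3.1(1) to the group. For the regret, apply (9) to each receiver. ∎

### 4.2 An example where no swap regret is not enough

**Example 4.1.** There are two equally likely states and two receivers, each of whom accepts or rejects. The first prefers to accept at beliefs above $1/2$, and the second at beliefs above $0.99$. The sender's utility is the fraction who accept. Each receiver runs ordinary Exponential Weights separately for each signal, with learning rate $n^{-1/2}$ after $n$ uses. Then both receivers have vanishing contextual swap regret, but with three signals $\limsup_TV_T>\mathrm{OPT}$.

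*Proof.* Exponential Weights has vanishing regret for each signal. With two actions, the gain from replacing one action by the other equals the regret against always playing the latter. So the contextual swap regret vanishes too.

Both algorithms follow the rule $L_n=n$, since their expected loss after $n$ uses is at most $(\log2)/\sqrt n$. The proof of Theorem 3.1(3) now applies with $c=1$, reading an action as the number of acceptances. It gives $\mathrm{OPT}\le1/2+1/100$ and $\limsup_TV_T\ge1/2+1/52$. ∎

Swap regret makes each receiver's behavior consistent with some signaling scheme, but the schemes may differ between receivers. A shared record makes the whole profile consistent with a single scheme.

## 5 Conclusion and Discussion

For state-independent senders and the memory rules studied here, the sender's advantage over the classic model disappears exactly when the receiver's memory is a vanishing fraction of its experience. For biased experts with a fixed number of additional known statistics, safety takes time logarithmic in the number of actions. Against unrestricted senders, no algorithm has a comparable guarantee.

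The upper bounds use the distribution of the states only through their expected frequency. They therefore remain valid when states are chosen adaptively, with $\mu$ read as that frequency. For example, take one signal and let the states be a finite menu of contracts. The principal's utility is the welfare of the action minus the agent's utility, which has the form (3). A forgetful logit agent thus holds the principal to the best static contract in the convex hull of the menu, up to an error that vanishes with $\varepsilon$. Mean-based agents do not (Guruganesh et al., 2024).

Our finite-time guarantees are relative to $\overline{\mathrm{OBJ}}(\varepsilon)$. As with swap regret, passing to $\mathrm{OPT}$ costs an instance-dependent amount (Lemma 2.1). We do not know whether the factor $\varepsilon^{-3}$ in Theorem 3.2 can be improved to $\varepsilon^{-2}$, or whether Theorem 3.3 holds when $g$ is unknown to the receiver. The exact dependence on $d$ also remains open.

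## A Missing Proofs from Section 2

### A.1 Proof of Example 2.1

An action that is $\gamma$-optimal with probability at least $1-\delta$ has expected loss at most $\gamma+\delta$. This gives the first statement.

For bandit feedback, treat each signal separately. Keep estimates $\hat v_n(a)$, starting from $\hat v_0=0$. At the $n$-th use, play uniformly with probability $L_n^{-1/3}$, and otherwise maximize $\hat v_{n-1}$. Let $p_n$ be the resulting distribution and $a_n$ the action drawn. Update
$$\hat v_n(a)=\Big(1-\frac1{L_n}\Big)\hat v_{n-1}(a)+\frac{\mathbb I[a_n=a]\,v(a,\omega_n)}{L_n\,p_n(a)}.$$

Then $\hat v_n(a)-v(a,x_n)$ is a sum of martingale differences with weights $c_{n,j}$, where we set the difference to zero for a use that never occurs. Each difference has second moment at most $|A|L_n^{1/3}$. By (2), the sum has second moment at most $|A|L_n^{-2/3}$. The expected largest error over all actions is therefore at most $|A|L_n^{-1/3}$.

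So use $n+1$ contributes expected loss at most $(2|A|+1)L_n^{-1/3}$. Summing over $n\le T$ and over signals gives $o(T)$. ∎

### A.2 Proof of Lemma 2.1

The set of outcomes is compact, and both the loss and the sender's utility are continuous on it. Every limit point of maximizers as $\gamma\to0$ has loss zero. Since $\overline{\mathrm{OBJ}}(\gamma)\ge\mathrm{OPT}$, the first claim follows.

For the second, let $\alpha=\gamma/(\mu_{\min}\Delta)$. We may assume $\alpha\le1$. Given an outcome $P$ of loss at most $\gamma$, mix it with full revelation, giving the latter weight $\alpha$. For each $a$ and $b\ne a$, the gain from replacing $a$ by $b$ in the mixture is at most $(1-\alpha)\gamma-\alpha\mu_{\min}\Delta\le0$. The mixture has loss zero, and its utility for the sender is within $\alpha$ of that of $P$. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 3.7

Consider the finite zero-sum game in which the forecaster minimizes the calibration error and an adversary chooses the states. Fix a mixed strategy of the adversary. Let $\bar g_j$ be the conditional mean of $g(\omega_j)$ given the past, and let the forecaster choose a point $q_j\in Q$ within $\xi$ of $\bar g_j$.

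Let $n_q$ count the forecasts equal to $q$. The martingale sum
$$M_q=\sum_{j:\,q_j=q}\big(g(\omega_j)-\bar g_j\big)$$
satisfies $\mathbb E\|M_q\|_2^2\le d\,\mathbb En_q$. By the Cauchy–Schwarz inequality, the expected calibration error is at most
$$\xi\ell+\sum_q\sqrt{d\,\mathbb En_q}\le\xi\ell+\sqrt{d|Q|\ell}\le2\xi\ell.$$
By the minimax theorem, one mixed strategy of the forecaster achieves this bound against every adversary. The game has perfect recall, so by Kuhn's theorem this strategy can be implemented with fresh coins at each step. ∎

### B.2 Proof of Lemma 3.8

Take a complete binary tree of depth $D$ whose leaves, from left to right, are the $T$ rounds. Let $Z$ consist of the internal nodes and two *twins* for each leaf. An independent fair coin selects one twin of each leaf.

Independently, *cut* each right child with probability $1/D$. A round is *live* if no node on its root-to-leaf path is cut. This has probability at least $(1-1/D)^D\ge1/4$.

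If round $t$ is not live, let $r_t=0$. If it is live, its ancestor at depth $j$ receives reward $(1+1/D)^j$, its selected twin receives $(1+1/D)^D$, and everything else receives zero. All nonzero rewards lie in $[1,3]$, so $\|r_t\|_1\le R$.

For $z\in Z$, define
$$\Gamma_z=\mathbb E\max_{z'}\sum_ty_t(z)\big(r_t(z')-r_t(z)\big).$$
The maximum is always nonnegative, and we must show $\sum_z\Gamma_z\ge\beta T$. Let $W_z$ be the total weight on $z$ in live rounds. Let $I_z$ be the part of this weight in rounds below $z$, or in its own round if $z$ is a twin.

Swapping $z$ to the root gains at least $W_z-3I_z$. Therefore
$$\mathbb EW_z\le\Gamma_z+3\,\mathbb EI_z. \tag{15}$$

*Twins.* If $z$ is a twin, then $I_z$ is independent of the coin of its leaf. When the other twin is selected, swapping to that twin gains at least $I_z$. Hence $\mathbb EI_z\le2\Gamma_z$.

*Internal nodes.* Let $z$ be internal, with reward $c\ge1$ in live rounds below it. Split $I_z=I^-+I^+$ between its left and right subtrees. Swapping to the left child gains $c(I^-/D-I^+)$, and swapping to the right child gains $c(I^+/D-I^-)$. If a child is a leaf, we swap to its selected twin.

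The weight $I^-$ is independent of whether the right child is cut, because that coin affects no reward until the left subtree has ended. When the right child is cut, $I^+=0$. The two swaps therefore give
$$\Gamma_z\ge\frac{\mathbb EI^-}{D^2},\qquad\Gamma_z\ge\frac{\mathbb EI^+}D-\mathbb EI^-.$$
It follows that $\mathbb EI_z\le(D+D^2+D^3)\Gamma_z\le2D^3\Gamma_z$.

In both cases, (15) gives $\mathbb EW_z\le7D^3\Gamma_z$. Finally, $\sum_zW_z$ is the number of live rounds, whose expectation is at least $T/4$. Hence $\sum_z\Gamma_z\ge T/(28D^3)=\beta T$. ∎
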